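\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{{\bf R}}
\newcommand{\ZZ}{{\bf Z}}
\newcommand{\odotZ}[1]{\overset{....}{#1}}
\newcommand{\mR}{m_{\RR}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Decreasing Minimization on Sums of Scaled M-convex Sets:
Proximity to the Continuous Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frank and Murota proved that every decreasingly minimal element of an
M-convex set is a rounding of the minimum norm point of its convex hull.
Kawase, Nishimura and Sumita extended this to the sum of an M-convex set
and an integral base-polyhedron. In both results all indivisible units have
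the same size. We allow units of different sizes, by considering the sum of
a base-polyhedron and any number of scaled M-convex sets, and we treat all
elements that are minimal for majorization. For nested sums the rounding
property remains true, which contains both earlier theorems. For arbitrary
sums on $n$ elements the $\ell_\infty$-distance to the minimum norm point is
at most $(1/2+1/3+\cdots+1/n)\delta$, where $\delta$ is the largest size.
This is best possible up to an additive term $3\delta$, already for
decreasingly minimal elements. We also give a bound that depends only on
$\delta$ and on the number of elements at which different summands meet.
\end{abstract}

{\bf Keywords}: Base-polyhedron, M-convex set, Decreasing minimization,
Majorization, Proximity, Minkowski sum.

{\bf Mathematics Subject Classification}: 90C27, 52B40, 90B35

\newpage
\tableofcontents
\newpage

\section{Introduction}

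A member of a set of vectors is {\bf decreasingly minimal} (dec-min) when
the list of its components, sorted downward, is lexicographically smallest.
It is {\bf increasingly maximal} (inc-max) when the list sorted upward is
lexicographically largest. If all vectors have the same component sum,
both kinds of members are {\bf undominated}: they majorize no other member,
apart from their own permutations. So are the minimizers of any symmetric
strictly convex function. For example, two jobs of sizes $3$ and $2$ on two
machines give the load vectors $(5,0)$, $(3,2)$, $(2,3)$, $(0,5)$. The two
middle ones are undominated, whereas $(5/2,5/2)$ is optimal if jobs may be
split. Our subject is the distance between such discrete and continuous
optima.

Fujishige \cite{Fuj80} showed that a base-polyhedron $B$ has a unique
dec-min element $\mR$, which is also its inc-max element and its minimum
norm point. The integral points of an integral base-polyhedron form an
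M-convex set $\odotZ{B}$, and Frank and Murota \cite{FM22} described its
dec-min elements. In \cite[Theorem 4.1]{FM23} they compared the principal
partition with the canonical partition and deduced that every dec-min
element $z$ of $\odotZ{B}$ satisfies
\begin{equation}\label{box}
 \lfloor \mR\rfloor\le z\le\lceil \mR\rceil .
\end{equation}
Kawase, Nishimura and Sumita \cite{KNS26} proved \eqref{box} for the
minimizers of symmetric strictly convex functions over the Minkowski sum of
an M-convex set and an integral base-polyhedron. This sum models a mixture
of indivisible and divisible goods. Theirs is the closest earlier result
known to us.

In these theorems every indivisible unit has size one. Units of sizes
$\delta=\delta_1>\delta_2>\cdots>\delta_k>0$ lead to the set $Q$ and its
convex hull $B$ given by
\begin{equation}\label{Qdef}
 Q=B_0+\delta_1\odotZ{B_1}+\cdots+\delta_k\odotZ{B_k},\qquad
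 B=B_0+\delta_1B_1+\cdots+\delta_kB_k .
\end{equation}
Here $B_1,\dots,B_k$ are integral base-polyhedra and $B_0$ is any
base-polyhedron, all on a ground-set of $n$ elements. Sets of this form
include the load vectors of restricted assignment, the in-degree vectors of
orientations of an edge-weighted graph, and the load vectors of the
job-matroid model of Bamas et al.\ \cite{BLMRS24}. Much is known about
rounding fractional solutions in these and related settings
\cite{BLMRS24,BLRT26,BCKM13,LST90,SV05,ST93}. A rounding theorem provides
\emph{some} discrete solution near a given fractional one, but this
solution need not be optimal.

Our aim is to locate \emph{every} undominated element $z$ of $Q$. We first
show that the rounding property, in units of $\delta$, holds for any number
of sizes when the sum is nested (Theorem~\ref{THnested}). The case $k=1$
gives the theorems of \cite{FM23} and \cite{KNS26}. The main result
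(Theorem~\ref{THmain}) makes no assumption on the sum \eqref{Qdef}. It
states that
\begin{equation}\label{mainbounds}
 \|z-\mR\|_\infty\le (H_n-1)\,\delta
 \qquad\mbox{and}\qquad
 \|z-\mR\|_\infty<(1+H_\nu)\,\delta ,
\end{equation}
where $H_j$ is the $j$-th harmonic number and $\nu$ is the number of
coordinates that vary in two or more summands. Neither bound depends on $k$
or on the ratios of the sizes. An M-convex set has $\nu=0$, and the second
bound is then exactly \eqref{box}. For a dec-min element we also have
$z(s)\le\mR(s)+(1-1/n)\delta$ for every $s$.

The logarithmic growth in \eqref{mainbounds} is real. For every $n\ge2$ there
is a sum whose dec-min element is at distance greater than
$(H_n-4)\delta$ from $\mR$ (Theorem~\ref{THlow}). Thus the worst-case
distance is $(\ln n+O(1))\delta$. The order $\delta\log n$ is also attained
by square-sum minimizers, and two sizes already rule out a constant bound.
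Table~\ref{TB} collects the results.

\begin{table}[ht]
\caption{Location of discrete optima (largest size $\delta=1$)}\label{TB}
\centering\small
\begin{tabular}{l|l|l}
Underlying set & Proximity & Reference\\ \hline
M-convex set & box \eqref{box} & \cite{FM23}\\
M-convex set $+$ integral base-polyhedron & box \eqref{box} & \cite{KNS26}\\
Nested sum, any number of sizes & box \eqref{box} & Theorem~\ref{THnested}\\
Arbitrary sum & distance $\le H_n-1$ & Theorem~\ref{THmain}\\
 & worst case $>H_n-4$ & Theorem~\ref{THlow}\\ \hline
\end{tabular}
\end{table}

Section~\ref{SCpre} fixes the setting and lists the known facts that we
use. Nested sums are treated in Section~\ref{SCnested}.
Section~\ref{SCround} develops a rounding procedure that controls all
subsets at once, and Section~\ref{SCmain} derives \eqref{mainbounds} from
it. The lower bounds are in Section~\ref{SClow}.

\paragraph{Notation}
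Our notation agrees with \cite{FM23}. The ground-set is $S$ and $n=|S|$.
We write $\wt x(X)=\sum_{s\in X}x(s)$, $\chi_s$ for a unit vector, $\bm1$
for the all-one vector, and $\odotZ{P}=P\cap\ZZ^S$. Inequalities, minima,
rounding and the word ``between'' apply to vectors componentwise. Finally,
$\alpha^+=\max(\alpha,0)$, $H_j=1+1/2+\cdots+1/j$, and $H_0=0$.

\section{Sums of scaled M-convex sets}\label{SCpre}

\subsection{Review of base-polyhedra}

Let $b:2^S\to\RR\cup\{+\infty\}$ be submodular, with $b(\emptyset)=0$ and
$b(S)$ finite. Its {\bf base-polyhedron} is the non-empty set
\[
 B(b)=\{x\in\RR^S:\ \wt x(S)=b(S),\ \ \wt x(X)\le b(X)\ \ (X\subseteq S)\},
\]
which is integral when $b$ is integer-valued. Negatives and direct sums of
(integral) base-polyhedra are (integral) base-polyhedra. We use the
following standard facts; see \cite{Fra11,FT88,Fuj05,Mur03}.

\begin{itemize}
\item[(F1)] $B(b)+B(b')=B(b+b')$. If both summands are integral, every
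integral point of the sum is a sum of integral points of the summands.

\item[(F2)] $B(b)$ has an element $\ge f$ if and only if $\wt f\le b$.
If $f\le g$, and $B(b)$ has an element $\ge f$ and an element $\le g$, then
it has an element between $f$ and $g$ ({\bf linking property}). A non-empty
intersection of $B(b)$ with a box is a base-polyhedron, integral if the data
are integral. Infinite bounds are allowed.

\item[(F3)] Let $\emptyset=Z_0\subset Z_1\subset\cdots\subset Z_r=S$ have
finite $b$-values. A vector lies in $B(b)$ if, for each $j$, its restriction
to $Z_j-Z_{j-1}$ lies in the base-polyhedron of the {\bf minor}
$Y\mapsto b(Z_{j-1}\cup Y)-b(Z_{j-1})$.

\item[(F4)] If $x,y\in B(b)$ and $x(s)>y(s)$, there is $t$ with $x(t)<y(t)$
such that $x-\varepsilon(\chi_s-\chi_t)\in B(b)$ for all small
$\varepsilon>0$. If $b,x,y$ are integral, $\varepsilon=1$ is allowed.

\item[(F5)] An integral base-polyhedron remains an integral polyhedron when
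integer lower and upper bounds are imposed on $\wt x(X)$ for the members $X$
of a laminar family. (This is a case of the intersection theorem for
g-polymatroids.)
\end{itemize}

\begin{theorem}[Fujishige \cite{Fuj80}]\label{THfuj}
The minimum norm point $\mR$ of $B(b)$ is its unique dec-min element. Every
set $D$ of the form $\{s:\mR(s)<\lambda\}$ or $\{s:\mR(s)\le\lambda\}$
satisfies $\wt m_{\RR}(D)=b(D)$.
\end{theorem}

\subsection{Underlying set}

Throughout, $Q$ and $B$ are as in \eqref{Qdef} with $k\ge1$, and
$B_i=B(b_i)$. By (F1), summands of equal size can be merged, so it is no
restriction that the sizes are distinct. To shorten sums we put
$\delta_0:=1$; this is only a coefficient and is not counted as a size.
Then $B=B(b)$ for $b=\sum_{i=0}^k\delta_ib_i$, and $\mR$ denotes the minimum
norm point of $B$. A {\bf representation} of $z\in Q$ is an expression
$z=\sum_{i=0}^k\delta_ix_i$ with $x_0\in B_0$ and $x_i\in\odotZ{B_i}$ for
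$i\ge1$.

An element $s\in S$ is {\bf mixed} if the coordinate $x(s)$ is non-constant
on at least two of $B_0,B_1,\dots,B_k$. The number of mixed elements is
denoted by $\nu$. Translates, positive multiples and the negative of $Q$
are again of the form \eqref{Qdef}, with the same mixed elements.

\subsection{Undominated elements}

For $z\in\RR^S$ and $\sigma\in\RR$ let
\[
 \Gamma_z(\sigma):=\sum_{s\in S}(\sigma-z(s))^+ .
\]
For vectors with the same component sum, $z'$ is {\bf majorized} by $z$,
written $z'\preceq z$, if $\Gamma_{z'}(\sigma)\le\Gamma_z(\sigma)$ for all
$\sigma$. For each fixed $\sigma$ this inequality is equivalent to
\begin{equation}\label{upperform}
 \sum_{s\in S}(z'(s)-\sigma)^+\le\sum_{s\in S}(z(s)-\sigma)^+ .
\end{equation}
We call $z\in Q$ {\bf undominated} if every $z'\in Q$ with $z'\preceq z$ is
a permutation of $z$. In that case $-z$ is undominated in $-Q$.

It is classical \cite{MOA11} that $z'\preceq z$ holds exactly when $z'$ is
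a convex combination of permutations of $z$. It follows that dec-min
elements, inc-max elements, and minimizers of symmetric strictly convex
functions are all undominated.

\section{Proximity theorem for nested sums}\label{SCnested}

We call the sum \eqref{Qdef} {\bf nested} if
\begin{itemize}
\item[(N1)] $\delta_j/\delta_{j+1}$ is an integer for $j=1,\dots,k-1$, and
\item[(N2)] $B_0+\sum_{i>j}\delta_iB_i$ is $\delta_j$ times an integral
base-polyhedron for $j=1,\dots,k$.
\end{itemize}

\begin{example}
Let $P_0,\dots,P_k$ be integral base-polyhedra, and let
$\delta_1=1,\delta_2,\dots,\delta_k$ satisfy (N1). Then
$P_0+\sum_{i\ge1}(P_i\cap\delta_i\ZZ^S)$ is nested. For instance, some goods
may be indivisible, some divisible into halves, some into tenths, and some
freely divisible. The sets of \cite{KNS26} are those with $k=1$, and
M-convex sets arise if moreover $P_0=\{\bm0\}$.
\end{example}

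\subsection{Retraction toward a lattice point}

A set $R\subseteq\RR^S$ is {\bf retractable} to $w\in\RR^S$ if for every
$z\in R$ there is $z'\in R$ between $w$ and $z$ that minimizes $\|y-w\|_1$
over all $y$ in the convex hull of $R$.

\begin{proposition}\label{PRretract}
{\rm (1)} A base-polyhedron is retractable to every vector.

\noindent{\rm (2)} Let $P$ and $P'$ be integral base-polyhedra, and let $R$
have convex hull $P$. If $R$ is retractable to every integral vector, then
so is $R+\odotZ{P'}$.
\end{proposition}
\begin{proof}
All norms and distances in this proof are $\ell_1$.

(1) Among the points of the base-polyhedron nearest to $w$, choose $z'$
nearest to $z$. If $z'(s)>\max(w(s),z(s))$, a small exchange (F4) gives a
point that is no farther from $w$ and is nearer to $z$, a contradiction.
By symmetry, $z'(s)<\min(w(s),z(s))$ is impossible too.

(2) We start with an observation. By (F2), a point $y$ of an integral
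base-polyhedron is a convex combination of integral points of it lying
between $\lfloor y\rfloor$ and $\lceil y\rceil$. The norm is linear on this
box. Hence every norm minimizer is a convex combination of integral norm
minimizers.

By translating $P'$ we may assume $w=\bm0$. Let $z=r+x$ with $r\in R$ and
$x\in\odotZ{P'}$, and let $\mu$ be the minimum norm on $P+P'$. Call
$x'\in\odotZ{P'}$ optimal if $P+x'$ contains a vector of norm $\mu$. By the
observation and (F1), an optimal $x'$ exists. Choose one nearest to $x$.
As $R$ is retractable to $-x'$, there is $z'\in R+x'$ of norm $\mu$ between
$\bm0$ and $r+x'=z+(x'-x)$. We show that $z'(s)$ lies between $0$ and
$z(s)$ for each $s$. This is clear if $x'(s)=x(s)$.

Let $x'(s)>x(s)$, and suppose $z'(s)>0$. By the observation, $P+x'$ contains
an integral $y$ of norm $\mu$ with $y(s)\ge1$. By (F4), some
$x''=x'-\chi_s+\chi_t\in\odotZ{P'}$ is nearer to $x$ than $x'$ is. The
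vector $y-\chi_s+\chi_t\in P+x''$ has norm at most $\mu$, so $x''$ is
optimal, a contradiction. Hence $\min(0,z(s))\le z'(s)\le0$. The case
$x'(s)<x(s)$ is symmetric.
\end{proof}

\subsection{The rounding property}

\begin{theorem}\label{THnested}
Every undominated element $z$ of a nested sum $Q$ satisfies
\[
 \delta\lfloor \mR/\delta\rfloor\le z\le\delta\lceil \mR/\delta\rceil .
\]
\end{theorem}
\begin{proof}
Let $R_{k+1}:=B_0$ and $R_j:=R_{j+1}+\delta_j\odotZ{B_j}$. We claim that
$R_j$ is retractable to all vectors of $\delta_j\ZZ^S$ for $j=k,\dots,1$.
Indeed, $R_{j+1}$ is retractable to these vectors, by
Proposition~\ref{PRretract}(1) if $j=k$ and by induction and (N1)
otherwise. By (N2), Proposition~\ref{PRretract}(2) applies to
$R_{j+1}/\delta_j$ and $B_j$, which proves the claim.

Let $\tau\in\delta\ZZ$. As $Q=R_1$, some $z'\in Q$ between $\tau\bm1$ and
$z$ minimizes $\|y-\tau\bm1\|_1$ over $B$. We have $z'\preceq z$, by
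termwise comparison in $\Gamma$ for $\sigma\le\tau$ and in \eqref{upperform}
for $\sigma\ge\tau$. So $z'$ is a permutation of $z$, and $z$ is itself a
minimizer.

Let $D$ be $\{s:\mR(s)<\tau\}$ or $\{s:\mR(s)\le\tau\}$. By
Theorem~\ref{THfuj}, $\wt z(D)\le\wt m_{\RR}(D)$, and therefore
\[
 \|z-\tau\bm1\|_1\ \ge\ \sum_{s\in D}(\tau-z(s))+\sum_{s\notin D}(z(s)-\tau)
 \ \ge\ \|\mR-\tau\bm1\|_1\ \ge\ \|z-\tau\bm1\|_1 .
\]
Equality holds throughout, so $z\le\tau$ on $D$ and $z\ge\tau$ outside $D$.
Thus $\mR(s)\ge\tau$ implies $z(s)\ge\tau$, and $\mR(s)\le\tau$ implies
$z(s)\le\tau$.
\end{proof}

Condition (N2) cannot be omitted, even for $k=1$; see Theorem~\ref{THtwo}.

\section{Rounding for arbitrary sizes}\label{SCround}

From now on the sum \eqref{Qdef} is arbitrary. In this section it is scaled
so that $\delta=1$.

\subsection{Simultaneous rounding of all subsets}

To compare vectors by majorization we need to bound the rounding error on
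every subset. The polytope in the next proof comes from the method of
Shmoys and Tardos \cite{ST93}, who sort the jobs on each machine by size.
Its two-sided form is used by Budish et al.\ \cite{BCKM13}, and rounding for
polymatroids is considered in \cite{BLMRS24}. For the load of a single
machine, the constant $1-1/n$ is due to Shchepin and Vakhania \cite{SV05}.
The additional ingredient here is a potential function that selects one
point good for all subsets.

\begin{proposition}\label{PRround}
For every $y\in B$ there is $z\in Q$ such that
\[
 |\wt z(X)-\wt y(X)|\le\frac{|X|\,(n-|X|)}{n}\qquad(X\subseteq S).
\]
\end{proposition}
\begin{proof}
Write $y=\sum_{i=0}^k\delta_iy_i$ with $y_i\in B_i$. Consider the polytope
of all $(x_1,\dots,x_k)\in B_1\times\cdots\times B_k$ with
\[
 \lfloor y_1+\cdots+y_j\rfloor\le x_1+\cdots+x_j\le
 \lceil y_1+\cdots+y_j\rceil\qquad(j=1,\dots,k).
\]
The sets $\{1,\dots,j\}\times\{s\}$ form a laminar family, so the polytope
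is integral by (F5). Hence $(y_1,\dots,y_k)$ is the expectation of a random
integral point $(x_1,\dots,x_k)$ of it. Put
$z:=y_0+\sum_{i\ge1}\delta_ix_i\in Q$ and $e_j:=\sum_{i=1}^j(x_i-y_i)$.
With $\delta_{k+1}:=0$, the error
\[
 e:=z-y=\sum_{j=1}^k(\delta_j-\delta_{j+1})\,e_j
\]
is a convex combination of $e_1,\dots,e_k$.

The function $\psi(\xi):=1/(1-|\xi|)$ is convex on $(-1,1)$. Each $e_j(s)$
is either identically zero or, for some $0<\rho<1$, equal to $1-\rho$ with
probability $\rho$ and to $-\rho$ with probability $1-\rho$. The expectation
of $\psi(e_j(s))$ is $1$ in the first case and $2$ in the second. By
convexity, $\psi(e(s))$ has expectation at most $2$. Fix an outcome with
$\sum_s\psi(e(s))\le2n$.

We have $\wt e(S)=0$. Let $0<a=|X|<n$ and
$\xi:=|\wt e(X)|=|\wt e(S-X)|<\min(a,n-a)$. Jensen's inequality on $X$ and
on $S-X$ gives
\[
 \frac{a^2}{a-\xi}+\frac{(n-a)^2}{n-a-\xi}\le2n .
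\]
The left side is strictly increasing in $\xi$, and it equals $2n$ at
$\xi=a(n-a)/n$.
\end{proof}

\subsection{Raising the small components}

Rounding may increase components that are already large. The next
proposition avoids this. It makes the components below a level $h$ nearly
even, and it raises no component to a value above $h$.

\begin{proposition}\label{PRlevel}
Let $z\in Q$ and $h\in\RR$, and suppose that $B$ has an element
$\ge(h-1)\bm1$. Then there is $z'\in Q$ such that, with
$d(s):=(h-z'(s))^+$,
\begin{align}
 z'(s)&\le\max(z(s),h) &&(s\in S),\label{lev1}\\
 \wt d(S)&\le n,\label{lev2}\\
 \wt d(X)&\le2(1-q)|X|+q^2\,\wt d(S) &&(X\subseteq S,\ 0\le q\le1).
 \label{lev3}
\end{align}
\end{proposition}
\begin{proof}
Fix a representation $z=\sum_i\delta_ix_i$ and put $\tau:=h-1$.

\smallskip\noindent{\it Step 1: Minimal upper bounds.}
Call $(u_0,\dots,u_k)$ admissible if $u_i\ge x_i$ for all $i$, the vectors
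$u_1,\dots,u_k$ are integral, and there are $y_i\in B_i$ with $y_i\le u_i$
and $\sum_i\delta_iy_i\ge\tau\bm1$. Admissible tuples exist by hypothesis.
They form a closed set, since the $y_i$ have fixed component sums and so
stay bounded when the $u_i$ do. Choose one for which the sum of all
components is minimum.

By (F2), $\{x\in B_i:x\le u_i\}$ is a bounded base-polyhedron $B(b_i')$,
integral for $i\ge1$. Put
\[
 b':=\sum_i\delta_ib_i',\qquad c(X):=b'(X)-\tau|X| .
\]
Then $c$ is finite, submodular and non-negative. Call $t\in S$ a
{\bf receiver} if $u_i(t)>x_i(t)$ for some $i$. We claim:
\begin{equation}\label{receiver}
 \mbox{every receiver $t$ lies in a set $X_t$ with $c(X_t)<1$.}
\end{equation}
Otherwise (F2) and (F1) give $y_j\in B(b_j')$ with
$\sum_j\delta_jy_j\ge\tau\bm1+\chi_t$. Take $i$ with $u_i(t)>x_i(t)$, and put
$\theta:=\min(1,u_i(t)-x_i(t))$ and $u_i':=u_i-\theta\chi_t$. Note that
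$\theta=1$ if $i\ge1$. Since $x_i\le u_i'$, the linking property gives
$y_i'\in B_i$ with $\min(y_i,u_i')\le y_i'\le u_i'$. Then
$y_i'\ge y_i-\chi_t$. As $\delta_i\le1$, the tuple remains admissible when
$u_i$ is replaced by $u_i'$. This contradiction proves \eqref{receiver}.

\smallskip\noindent{\it Step 2: A partition of $S$.}
We choose the parts one after another, by a variant of the ratio rule that
yields the principal partition \cite{Fuj80,Fuj05}. Let $Z$ be the union of
the parts chosen so far, and let $c_Z(Y):=c(Z\cup Y)-c(Z)$ for
$Y\subseteq S-Z$. We maintain $c_Z\ge0$, which holds for $Z=\emptyset$.

Call a non-empty $Y\subseteq S-Z$ {\bf light} if $c_Z(Y)\le1$. The
candidates are the light sets if there are any, and all non-empty subsets
of $S-Z$ otherwise. The next part $K$ is a candidate minimizing
$c_Z(K)/|K|$. Then
\begin{equation}\label{ratio}
 \frac{c_Z(Y)}{|Y|}\ge\frac{c_Z(K)}{|K|}\quad(\emptyset\ne Y\subseteq K),
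 \qquad c_Z(Y)\ge c_Z(K)\quad(K\subseteq Y\subseteq S-Z).
\end{equation}
If $Y$ is a candidate, this follows from the choice of $K$ and $c_Z\ge0$.
If not, it follows from $c_Z(Y)>1\ge c_Z(K)\ge0$. The second inequality in
\eqref{ratio} shows that $c_{Z\cup K}\ge0$.

If $S-Z$ contains a receiver $t$, then $X_t-Z$ is light, because
$c_Z(X_t-Z)\le c(X_t)-c(X_t\cap Z)<1$. Hence every part that contains a
receiver was light when it was chosen.

\smallskip\noindent{\it Step 3: Rounding within the parts.}
Let $K$ be a part and $Z$ the union of its predecessors. Put
\[
 \kappa:=|K|,\qquad \mu:=1-c_Z(K)/\kappa\ \le1 .
\]
The minor of $b'$ on $K$ is $Y\mapsto c_Z(Y)+\tau|Y|$. By \eqref{ratio},
its base-polyhedron contains the vector with all components equal to
$h-\mu$. This minor is the sum of the minors of the $b_i'$ with
coefficients $\delta_i$. So we may round the vector by
Proposition~\ref{PRround}, applied on the ground-set $K$.

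Let $z'$ be the vector composed of these roundings over all parts. By (F3),
$z'=\sum_i\delta_ix_i'$ with $x_i'\in B(b_i')$, integral for $i\ge1$. In
particular $z'\in Q$. If $s$ is not a receiver, then $x_i'(s)\le x_i(s)$
for all $i$, so $z'(s)\le z(s)$. If $s$ is a receiver, its part is light.
Then $\mu\ge1-1/\kappa$, and $z'(s)\le h-\mu+(1-1/\kappa)\le h$. This proves
\eqref{lev1}.

It suffices to prove \eqref{lev2} and \eqref{lev3} for each part $K$ in
place of $S$, since these inequalities can be added. We may also assume that
$d$ is positive on $X\subseteq K$. With $\rho:=|X|/\kappa$, the rounding
gives
\begin{equation}\label{part}
 \wt d(X)\le|X|(\mu+1-\rho),\qquad \wt d(K)\ge\kappa\mu .
\end{equation}
Taking for $X$ the support of $d$ in $K$, we get
$\wt d(K)\le\kappa\rho(2-\rho)\le\kappa$, which is \eqref{lev2}.

If $\rho\ge\mu$, then $\wt d(X)\le|X|$. Hence
$\wt d(X)\le(1-q^2)|X|+q^2\wt d(K)$, and \eqref{lev3} follows from
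$1-q^2\le2(1-q)$. If $\rho<\mu\le1$, then by \eqref{part} it is enough that
\[
 2(1-q)\rho+q^2\mu-\rho(\mu+1-\rho)\ge0 .
\]
The left side is affine in $\mu$. It equals $\rho(1-q)^2$ at $\mu=\rho$ and
$(q-\rho)^2$ at $\mu=1$, so it is non-negative in between.
\end{proof}

\section{Proximity theorem for arbitrary sums}\label{SCmain}

\subsection{The small components of an undominated element}

In this subsection we assume that $\delta=1$, that $B$ has an element
$\ge\lambda\bm1$, and that $z$ is undominated in $Q$. Let
$z_1\le\cdots\le z_n$ be the components of $z$, let $z_{n+1}:=+\infty$, and
let
\[
 A_j:=(z_1+\cdots+z_j)/j .
\]
We first show that these averages cannot all lie far below a given level.

\begin{proposition}\label{PRgap}
Let $h\le\lambda+1$ and $z_l\le h\le z_{l+1}$, and put
$G:=\Gamma_z(h)=l(h-A_l)$. If $G>l$, then there is an index $a$ with
$1\le a<l$ and
\[
 h-A_a\le2-\frac{a}{\min(n,G)} .
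\]
\end{proposition}
\begin{proof}
Put $N:=\min(n,G)\ge l$, and suppose that there is no such index. Since
$h-A_l=G/l>2-l/G\ge2-l/N$, we then have $h-A_a>2-a/N$ for all $a=1,\dots,l$.

Take $z'$ and $d$ from Proposition~\ref{PRlevel}. By \eqref{lev1} and
\eqref{upperform}, $\Gamma_{z'}(\sigma)\le\Gamma_z(\sigma)$ for
$\sigma\ge h$. In particular $\wt d(S)=\Gamma_{z'}(h)\le G$, so
$\wt d(S)\le N$ by \eqref{lev2}. Now \eqref{lev3} with $q=a/N$ gives
\begin{equation}\label{strict}
 \wt d(X)\le a\,(2-a/N)<a\,(h-A_a)\qquad(1\le a=|X|\le l).
\end{equation}

Let $\sigma<h$, $X:=\{s:z'(s)<\sigma\}$ and $a:=|X|$, so that
$\Gamma_{z'}(\sigma)=\wt d(X)-a(h-\sigma)$. If $a=0$, this is zero. If
$1\le a\le l$, it is less than $a(\sigma-A_a)\le\Gamma_z(\sigma)$ by
\eqref{strict}. If $a>l$, it is at most
$G-l(h-\sigma)=l(\sigma-A_l)\le\Gamma_z(\sigma)$. Hence $z'\preceq z$.
But \eqref{strict} with $a=1$ shows that all components of $z'$ exceed
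$z_1$. So $z'$ is not a permutation of $z$, a contradiction.
\end{proof}

Repeated use of this proposition produces the harmonic numbers.

\begin{proposition}\label{PRharm}
Let $z_1<h\le\lambda+1$, and let $l$ be the number of components of $z$
smaller than $h$. Then
\[
 h-z_1\ \le\ 1+H_{l-1}-\frac{l-1}{n}\ \le\ H_n .
\]
\end{proposition}
\begin{proof}
After a translation we may assume $z_1=0$. We first prove by induction that
\begin{equation}\label{avg}
 A_j\le H_j-1\qquad(j=1,\dots,l).
\end{equation}
This holds for $j=1$. Suppose that it holds up to some $j<l$ and that
$A_{j+1}>H_{j+1}-1$. Put $h':=z_{j+1}$ and $\eta:=h'-H_j$. The number
$G:=j(h'-A_j)=(j+1)(h'-A_{j+1})$ satisfies
\[
 j+j\eta\ \le\ G\ <\ j+(j+1)\eta .
\]
Hence $\eta>0$ and $G>j$. For $1\le a<j$ we get
\[
 \frac aj-\frac aG=\frac{a(G-j)}{jG}<\frac{(j-1)(j+1)\eta}{j^2}<\eta ,
\]
and consequently
\[
 h'-A_a\ \ge\ 1+\eta+H_j-H_a\ \ge\ 2+\eta-\frac aj\ >\ 2-\frac aG
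 \ \ge\ 2-\frac a{\min(n,G)} .
\]
This contradicts Proposition~\ref{PRgap} for $h'$ and $j$. Thus \eqref{avg}
holds.

If $h-A_l\le1$, then $h\le H_l\le1+H_{l-1}-(l-1)/n$ by \eqref{avg} and
$l\le n$. Otherwise Proposition~\ref{PRgap} gives $a<l$ with
$h\le A_a+2-a/n\le1+H_a-a/n$. It remains to note that $1+H_a-a/n$ is
non-decreasing for $a=0,\dots,n-1$ and equals $H_n$ at $a=n-1$.
\end{proof}

\subsection{Reduction to one level}

Fix $z\in Q$ with a representation $z=\sum_i\delta_ix_i$. For a non-empty
$C\subseteq S$ define
\[
 B_i^C:=\{v\in\RR^C:\ (v,\,x_i|_{S-C})\in B_i\}.
\]
By (F2) this is a base-polyhedron on $C$, integral for $i\ge1$. Let $Q^C$
and $B^C$ be formed from these polyhedra as in \eqref{Qdef}. We have
$z|_C\in Q^C$, and $(v,z|_{S-C})\in Q$ for all $v\in Q^C$. Hence, if $z$ is
undominated or inc-max in $Q$, then $z|_C$ has the same property in $Q^C$.

\begin{proposition}\label{PRlocal}
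Let $s\in S$ and $\lambda:=\mR(s)$. There is a set $C$ containing $s$ such
that $B^C$ has an element $\ge\lambda\bm1$, and at most $\nu+1$ elements
$t\in C$ satisfy $z(t)\le\lambda$.
\end{proposition}
\begin{proof}
Let $D:=\{t:\mR(t)<\lambda\}$. Let $F$ consist of the elements $t\ne s$ of
$S-D$ that are not mixed and satisfy $z(t)\le\lambda$. Then
$C:=S-(D\cup F)$ contains $s$ and has the last property.

Write $\mR=\sum_i\delta_iy_i$ with $y_i\in B_i$. Theorem~\ref{THfuj} forces
$\wt y_i(D)=b_i(D)$ for every $i$. For $t\in F$ we have $z(t)\le\mR(t)$, and
$x_i(t)=y_i(t)$ for all but at most one $i$. Hence $x_i\le y_i$ on $F$ for
every $i$.

Let $f_i$ agree with $y_i$ on $C$ and with $x_i$ elsewhere. For
$X\subseteq S$,
\[
 \wt f_i(X)\le\wt x_i(X\cap D)+\wt y_i(X-D)
 \le b_i(X\cap D)+b_i(X\cup D)-b_i(D)\le b_i(X).
\]
So $B_i$ has an element $\ge f_i$. Let $g_i$ be $+\infty$ on $C$ and agree
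with $x_i$ elsewhere. Since $x_i\le g_i$, the linking property gives an
element of $B_i$ between $f_i$ and $g_i$. Its restriction to $C$ lies in
$B_i^C$ and is at least $y_i|_C$. Adding these restrictions with
coefficients $\delta_i$ gives an element of $B^C$ that is at least
$\mR|_C\ge\lambda\bm1$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{THmain}
Let $Q$ be any sum \eqref{Qdef} on $n$ elements, with largest size $\delta$
and with $\nu$ mixed elements. Let $\mR$ be the minimum norm point of its
convex hull.

\noindent{\rm (1)} Every undominated element $z$ of $Q$ satisfies
\[
 \|z-\mR\|_\infty\le(H_n-1)\,\delta\qquad\mbox{and}\qquad
 \|z-\mR\|_\infty<(1+H_\nu)\,\delta .
\]
{\rm (2)} Every dec-min element $z$ satisfies $z\le\mR+(1-1/n)\delta\bm1$,
and every inc-max element $z$ satisfies $z\ge\mR-(1-1/n)\delta\bm1$.
\end{theorem}
\begin{proof}
We may assume $\delta=1$. It suffices to prove the lower bounds on $z$,
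since the upper bounds then follow by passing to $-Q$. Fix $s\in S$, and
take $\lambda=\mR(s)$ and $C$ as in Proposition~\ref{PRlocal}.

(1) We may assume $z(s)\le\lambda$. Apply Proposition~\ref{PRharm} to the
undominated element $z|_C$ of $Q^C$. The choice $h=\lambda+1$ gives
$\lambda+1-z(s)\le H_{|C|}\le H_n$. If $h$ is only slightly larger than
$\lambda$, at most $\nu+1$ components of $z|_C$ are smaller than $h$. This
choice gives $\lambda-z(s)<h-z(s)\le1+H_\nu$.

(2) By Proposition~\ref{PRround}, $Q^C$ has an element all of whose
components are at least $\lambda-(1-1/|C|)\ge\lambda-(1-1/n)$. If $z$ is
inc-max, then so is $z|_C$, and it obeys the same bound.
\end{proof}

\begin{example}
For $Q=\{\chi_s:s\in S\}$ we have $\mR=\bm1/n$, and every element is
dec-min. Hence the constant $1-1/n$ in (2) cannot be reduced.
\end{example}

\begin{remark}
Finding an undominated element of $Q$ is NP-hard already for $n=2$, where
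the task contains the number partition problem. On the other hand, $\mR$
can be computed in strongly polynomial time from evaluation oracles for the
$b_i$; see \cite{FM23,Fuj80}. Theorem~\ref{THmain} therefore provides an
efficiently computable box that contains the optimal solutions for all
symmetric strictly convex objectives at once.
\end{remark}

\section{Sharpness of the bounds}\label{SClow}

We shall twice use the following observation.
\begin{quote}
$(*)$ \ Suppose that $z'(s)=z(s)$ whenever $z(s)>h$, and that
$z'(t)>h\ge z(t)$ for some $t$. Then $z'$ is decreasingly larger than $z$.
\end{quote}

\subsection{Sums along a path}

Let $S=\{1,\dots,n\}$ with $n\ge2$. Take integers $M_j\ge j$ with $M_1=1$,
and a vector $z$ with $z(1)=0$ and increments
$\gamma_j:=z(j+1)-z(j)\ge0$. For a large integer $L$ put
\begin{equation}\label{path}
 Q:=\{z\}+\sum_{j=1}^{n-1}\frac{j}{M_j}\,
 \{\,i(\chi_j-\chi_{j+1}):\ i=0,1,\dots,L\,\}.
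\end{equation}
In words, element $j+1$ holds $L$ jobs of size $j/M_j$ that may be moved to
element $j$. After merging equal sizes, this is a sum \eqref{Qdef} with
$\delta=1$ and $\nu\le n-2$. Each $z'\in Q$ has the form
\begin{equation}\label{phi}
 z'(j)=z(j)+j\varphi_j-(j-1)\varphi_{j-1}\qquad(j=1,\dots,n),
\end{equation}
where $\varphi_0=\varphi_n=0$ and each other $\varphi_j$ is a non-negative
integer multiple of $1/M_j$.

Let $\lambda$ be the average of the components of $z$. Moving the amount
$\sum_{i\le j}(\lambda-z(i))\ge0$ from $j+1$ to $j$ for each $j$ turns $z$
into $\lambda\bm1$. For large $L$ this vector lies in $B$, and so it is
$\mR$. Therefore
\begin{equation}\label{dist}
 \mR(1)-z(1)=\sum_{j=1}^{n-1}\gamma_j\Bigl(1-\frac jn\Bigr).
\end{equation}
For $\gamma_j=1/j$ the right side would be exactly $H_n-1$.

\begin{theorem}\label{THlow}
Let $n\ge2$.

\noindent{\rm (1)} There is a sum \eqref{path} in which $z$ is the unique
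dec-min element and $\mR(1)-z(1)>H_n-4$.

\noindent{\rm (2)} There is a sum \eqref{path} in which $z$ is the unique
square-sum minimizer and $\mR(1)-z(1)=(H_n-1)/4$.
\end{theorem}
\begin{proof}
(1) Let $M_j:=\lceil\sqrt j\,\rceil^2$ and $0<\theta<1$. Put $\gamma_j:=0$
if $j$ is a perfect square, and $\gamma_j:=\theta/M_j$ otherwise. In the
latter case $M_j=M_{j+1}$.

Let $z'\ne z$ be given by \eqref{phi}. Let $l$ be the largest index with
$\varphi_l>0$, and put $h:=z(l+1)$. The components with $j>l+1$ are
unchanged. By $(*)$ it suffices to find $j\le l+1$ with $z'(j)>h$.
Suppose that there is none. We show by downward induction that
\begin{equation}\label{inv}
 \varphi_j>h-z(j)\qquad(j=l,l-1,\dots,1).
\end{equation}
First, $\varphi_l\ge1/M_l>\gamma_l=h-z(l)$. If \eqref{inv} holds for some
$j\ge2$, then $z'(j)\le h$ gives
\[
 (j-1)\varphi_{j-1}\ge j\varphi_j-(h-z(j))>(j-1)\varphi_j .
\]
So $\varphi_{j-1}>\varphi_j$. If $\gamma_{j-1}>0$, both numbers are
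multiples of $1/M_{j-1}$. In either case we obtain
$\varphi_{j-1}\ge\varphi_j+\gamma_{j-1}>h-z(j-1)$. This proves \eqref{inv}.
For $j=1$ it says $z'(1)>h$, a contradiction.

It remains to estimate \eqref{dist}. The terms $1/j-\gamma_j$ are
non-negative, and exactly $2t-2$ non-squares $j$ have $M_j=t^2$. At
$\theta=1$ we would have
\[
 \sum_{j=1}^{\infty}\Bigl(\frac1j-\gamma_j\Bigr)
 =\lim_{T\to\infty}\Bigl(H_{T^2}-2H_T+\sum_{t=1}^T\frac2{t^2}\Bigr)
 =\frac{\pi^2}{3}-\gamma_{\rm E}<3,
\]
where $\gamma_{\rm E}=0.577\ldots$ is Euler's constant. For $\theta$ close
to $1$, therefore, \eqref{dist} exceeds $(H_n-1)-3$.

(2) Let $M_j$ be the least power of two with $M_j\ge j$, and let
$\gamma_j:=1/(4j)$. Then \eqref{dist} equals $(H_n-1)/4$. For $z'$ as in
\eqref{phi} put $\Delta_j:=\varphi_j-\varphi_{j+1}$. We sum over $j$ the
identity
\[
 (j\varphi_j-(j-1)\varphi_{j-1})^2
 =j(j-1)(\varphi_j-\varphi_{j-1})^2+j\varphi_j^2-(j-1)\varphi_{j-1}^2 ,
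\]
which is of a kind familiar from discrete Hardy inequalities. The last two
terms telescope to zero. Also,
$2\sum_jz(j)(z'(j)-z(j))=-2\sum_{j<n}\gamma_j\,j\varphi_j
=-\frac12\sum_{j<n}j\Delta_j$. Hence
\[
 \sum_{j=1}^nz'(j)^2-\sum_{j=1}^nz(j)^2
 =\sum_{j=1}^{n-1}j\Bigl((j+1)\Delta_j^2-\frac{\Delta_j}2\Bigr).
\]
Each $\Delta_j$ is a multiple of $1/M_{j+1}$, and $M_{j+1}<2(j+1)$. So every
term with $\Delta_j\ne0$ is positive. There is such a term when $z'\ne z$.
\end{proof}

Thus the first bound of Theorem~\ref{THmain}(1) is within $3\delta$ of the
best possible for every $n$. Taking $n=\nu+2$ shows that the second bound
is within $5\delta$ of the best possible for sums with at most $\nu$ mixed
elements.

\subsection{Two sizes}

The number of sizes in Theorem~\ref{THlow} grows with $n$. A constant bound
fails, however, as soon as a second size or a non-integral divisible part is
allowed.

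\begin{theorem}\label{THtwo}
Fix $0<\alpha<1$. For infinitely many $n$ there is a sum \eqref{Qdef}, with
sizes $1$ and $\alpha$ and with $B_0$ a single point, whose unique dec-min
element $z$ satisfies $\|z-\mR\|_\infty=\Omega(\log n/\log\log n)$. The same
holds for sums $B_0+\odotZ{B_1}$ with a non-integral base-polyhedron $B_0$.
\end{theorem}
\begin{proof}
Let $\varepsilon:=(1-\alpha)/2$ and let $R\ge1$ be an integer. The
ground-set consists of elements $v_r$ and sets $U_r$, listed in the order
$v_0,U_0,v_1,U_1,\dots,v_R,U_R$. Let $T_r$ be the set of elements listed
before $U_r$, and choose $|U_r|=\lceil R/\alpha\rceil\,|T_r|$. Then
$n\le(R/\alpha+3)^{R+1}$, so $R=\Omega(\log n/\log\log n)$.

Let $z$ be equal to $r\varepsilon$ on $\{v_r\}\cup U_r$. The set $Q$ consists
of the vectors obtained from $z$ by the following transfers. Each $u\in U_r$
sends $0$ or $\alpha$ to $v_r$. For $r<R$, the element $v_{r+1}$ sends an
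integer amount between $0$ and $L$ to each $u\in U_r$, where $L$ is large.
For the second assertion we let $u$ send any real amount in $[0,\alpha]$
instead. The argument is the same for both.

Let $z'\in Q$ with $z'\ne z$, and let $r$ be the largest index for which an
element of $\{v_r\}\cup U_r$ sends a positive amount. The components of $z$
above $r\varepsilon$ are unchanged. If $v_r$ sends to some $u\in U_{r-1}$,
then $z'(u)\ge(r-1)\varepsilon+1-\alpha>r\varepsilon$. Otherwise $v_r$
receives without sending, and $z'(v_r)>r\varepsilon$. By $(*)$, $z$ is the
unique dec-min element.

Let $\lambda$ be the average of the components of $z$, and let
$w:=\lambda\bm1-z$. Every initial segment $T$ of the list has
$0\le\wt w(T)\le R|T|$. Let each $u\in U_r$ send $\wt w(T_r)/|U_r|\le\alpha$
to $v_r$ and, if $r<R$, receive $\wt w(T_r\cup U_r)/|U_r|$ from $v_{r+1}$.
These fractional transfers turn $z$ into $\lambda\bm1$, so
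$\mR=\lambda\bm1$. An element of $U_R$ loses at most $\alpha$. Hence
$\mR(v_0)-z(v_0)=\lambda\ge R\varepsilon-\alpha$.
\end{proof}

\begin{remark}
For $\alpha=1/2$ the sizes satisfy (N1). Thus divisibility alone does not
give Theorem~\ref{THnested}. The second assertion shows that integrality of
the divisible part is essential in the theorem of \cite{KNS26}.
\end{remark}

\begin{remark}
Three finer questions are not settled here: the exact additive constant
between $H_n-4$ and $H_n-1$, the best coefficient of $\ln n$ for square-sum
minimizers, and the order of growth for a fixed pair of sizes, which lies
between $\log n/\log\log n$ and $\log n$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BLMRS24}
Bamas, \'E., Lindermayr, A., Megow, N., Rohwedder, L., Schl\"oter, J.:
Santa Claus meets makespan and matroids: algorithms and reductions.
Proc.\ SODA 2024; arXiv:2307.08453

\bibitem{BLRT26}
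B\'erczi, K., Liu, S., Reis, V., Tarnawski, J.:
Weighted equitability and matroid-constrained discrepancy.
arXiv:2608.13983 (2026)

\bibitem{BCKM13}
Budish, E., Che, Y.-K., Kojima, F., Milgrom, P.:
Designing random allocation mechanisms: theory and applications.
American Economic Review {\bf 103}, 585--623 (2013)

\bibitem{Fra11}
Frank, A.: Connections in Combinatorial Optimization.
Oxford University Press (2011)

\bibitem{FM22}
Frank, A., Murota, K.:
Decreasing minimization on M-convex sets: background and structures.
Mathematical Programming {\bf 195}, 977--1025 (2022)

\bibitem{FM23}
Frank, A., Murota, K.:
Decreasing minimization on base-polyhedra: relation between discrete and
continuous cases. arXiv:2202.06561 (2022)

\bibitem{FT88}
Frank, A., Tardos, \'E.: Generalized polymatroids and submodular flows.
Mathematical Programming {\bf 42}, 489--563 (1988)

\bibitem{Fuj80}
Fujishige, S.: Lexicographically optimal base of a polymatroid with respect
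to a weight vector. Mathematics of Operations Research {\bf 5}, 186--196
(1980)

\bibitem{Fuj05}
Fujishige, S.: Submodular Functions and Optimization, 2nd edn.
Elsevier (2005)

\bibitem{KNS26}
Kawase, Y., Nishimura, K., Sumita, H.:
Minimizing symmetric convex functions over a hybrid of continuous and
discrete convex sets. Mathematics of Operations Research (2026),
doi:10.1287/moor.2024.0659; see also arXiv:2306.05986

\bibitem{LST90}
Lenstra, J.K., Shmoys, D.B., Tardos, \'E.:
Approximation algorithms for scheduling unrelated parallel machines.
Mathematical Programming {\bf 46}, 259--271 (1990)

\bibitem{MOA11}
Marshall, A.W., Olkin, I., Arnold, B.C.:
Inequalities: Theory of Majorization and Its Applications, 2nd edn.
Springer (2011)

\bibitem{Mur03}
Murota, K.: Discrete Convex Analysis. SIAM (2003)

\bibitem{SV05}
Shchepin, E.V., Vakhania, N.:
An optimal rounding gives a better approximation for scheduling unrelated
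machines. Operations Research Letters {\bf 33}, 127--133 (2005)

\bibitem{ST93}
Shmoys, D.B., Tardos, \'E.:
An approximation algorithm for the generalized assignment problem.
Mathematical Programming {\bf 62}, 461--474 (1993)

\end{thebibliography}

\end{document}
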